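# Optimal Orders of Approximation for Control-Affine Functional Differential Systems: The Cost of Treating the Nonlinearity as a Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banks approximated nonlinear functional differential control systems by approximating only the semigroup of the linear part and retaining the nonlinearity as a perturbation. We determine how much accuracy this principle gives up. The systems are affine in the control and have discrete delays only in their linear part. The error is that of $x(t)$, taken uniformly on a finite interval and over an $L_2$ ball of controls. For $C^s$ nonlinearities, $s>1$, the best order that time-varying ordinary differential systems of dimension $d$ can guarantee is $\min(s,3/2)$. For schemes built on Banks's principle, allowed to be time-varying and fitted to the system, it is $1$ in every class $C^s$ and in every Gevrey class of index $\sigma\ge2$, and $3/2$ for $\sigma<2$. In particular, there is a scalar $C^\infty$ system for which accuracy $\varepsilon$ requires dimension at least $\varepsilon^{-1+o(1)}$ in every such scheme, although dimension $O(\varepsilon^{-2/3})$ suffices by other means.

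**Keywords:** Functional differential equations, nonlinear control systems, lower bounds, Gevrey classes, nonlinear widths.

## 1. Introduction

This paper examines the limits of the method of Banks (Ref. 1) for replacing a functional differential equation (FDE) control system by an ordinary differential equation (ODE) system. That method approximates the linear part and evaluates the original nonlinearity on the approximate history. Theorem 3.1 of Ref. 1 gives convergence, without a rate, uniformly over bounded sets of $L_2$ controls. We ask how fast this convergence can be made, and whether an ODE system built on another principle can do better.

We call schemes of Banks's type *perturbation schemes*. For control-affine systems satisfying the hypotheses of section 2, we obtain the following bounds for the uniform error in $x(t)$ attainable in dimension $d$. Here $G^\sigma$ is the Gevrey class of index $\sigma$, and constant factors are omitted.

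| Nonlinearity | All ODE systems | Perturbation schemes |
|---|---|---|
| $C^s$, $1<s<3/2$ | $d^{-s}$ | $d^{-1}(\log d)^{1-s}$ |
| $C^{3/2}$ | $d^{-3/2}\log d$ | $d^{-1}(\log d)^{-1/2}$ |
| $C^s$, $s>3/2$ | $d^{-3/2}$ | $d^{-1}(\log d)^{1-s}$ |
| $G^\sigma$, $\sigma\ge2$ | $d^{-3/2}$ | $d^{-1}\exp(-c(\log d)^{1/(\sigma-1)})$ |
| $G^\sigma$, $1\le\sigma<2$ | $d^{-3/2}$ | $d^{-3/2}$ |

The upper bounds are proved in sections 3 and 4. Section 5 shows that they are sharp, using scalar autonomous equations with two controls. The bounds $d^{-s}$ and $d^{-1}(\log d)^{1-s}$ are attained, the constant $c$ can be arbitrarily small, and $d^{-3/2}$ cannot be replaced by any sequence of smaller order. Only the factor $\log d$ in the bound $d^{-3/2}\log d$ is left undecided.

Averaging and spline approximations are developed in Refs. 2 and 3, and convergence rates for approximating semigroups in Ref. 4. Optimal rates of rational approximation for *linear* delay systems are due to Glover, Lam and Partington (Ref. 5). For nonlinear control problems, Chekroun, Kröner and Liu (Ref. 6) bound the errors of a Galerkin scheme by projection residuals. We know of no earlier result that separates perturbation schemes from general ODE approximations.

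The separation has a static prototype. On the Euclidean ball of $R^{2d}$, $d$ linear measurements leave an error in the maximum norm that is bounded below, whereas continuous nonlinear encodings give $O(d^{-1/2})$ (see Refs. 7 and 8). Separations between streaming algorithms and linear sketches are also known in discrete models (Ref. 9). Here the measurement to be recovered must be selected through one fixed smooth nonlinearity, and the encoding must be performed causally by a differential equation. Our treatment of $\sigma<2$ is related to work on widths under holomorphic maps (Refs. 10 and 11), and shares its use of local polynomial expansions.

Dimension is the only cost that we count. The systems giving our upper bounds are time-varying, and they depend on the nonlinearity, the initial data, the horizon and the control bound. The lower bounds allow the same freedom.

We write $Z=R^n\times L_2^n(-r,0)$, $X=L_2^n(0,T)$ and $x_t(\theta)=x(t+\theta)$. All norms are denoted by $|\cdot|$. The indicator of $[0,t]$, and multiplication by it, are denoted by $\chi_t$, and $Jv(t)=\int_0^tv$. Positive constants $C,c$ may depend on the fixed data, but not on the control or on any approximation index.

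## 2. Formulation of the Approximation Problem

Fix $(\eta,\phi)\in Z$ and a closed ball $\mathcal U$ about the origin in $L_2^m(0,T)$. Consider

$$\dot x(t)=L(x_t)+f(t,x(t),x_t,u(t)),\qquad x(0)=\eta,\quad x_0=\phi,\tag{1}$$

on $[0,T]$, where

$$L(\psi)=\sum_{i=0}^\nu A_i\psi(-r_i)+\int_{-r}^0D(\theta)\psi(\theta)\,d\theta,$$

$0=r_0<r_1<\dots<r_\nu=r$ and $D\in L_2$. We assume throughout:

**(H1)** $f(t,z,u)=f_0(t,z)+\sum_{i=1}^mu_if_i(t,z)$, with each $f_i$ continuous on $[0,T]\times Z$.

**(H2)** Uniformly in $t$, each $f_i(t,\cdot)$ is Lipschitz on bounded sets and satisfies $|f_i(t,z)|\le C(1+|z|)$.

These conditions follow from Assumption 3.1 of Ref. 1. Picard iteration gives a unique solution of (1).

For $s>1$, let $k=\lceil s\rceil-1$. We say that $f\in C^s$ if each $f_i(t,\cdot)$ has $k$ continuous Fréchet derivatives and, on each compact set and uniformly in $t$, these derivatives are bounded and the last is Hölder with exponent $s-k$. For $\sigma\ge1$, we say that $f\in G^\sigma$ if all derivatives exist and, on each compact set, $|D_z^lf_i|\le Cb^l(l!)^\sigma$ for some $C,b$ and all $l,t$.

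An **ODE approximation** of dimension $d$ is a system

$$\dot w=\mathcal G(t,w,u),\qquad w(0)=w_0\in R^d,\qquad y=\mathcal H(t,w).$$

We require that, for each $u\in\mathcal U$, it have a unique solution on every interval $[0,t]\subset[0,T]$, and that $w(t;u)$ be continuous in $u$. Its error is

$$\sup_{u\in\mathcal U}\ \sup_{0\le t\le T}|x(t;u)-y(t;u)|.$$

It is a **perturbation scheme** if

$$\mathcal G(t,w,u)=A(t)w+a(t)+B(t)f(t,\zeta(t,w),u),\tag{2}$$

with $A,a\in L_1$, $B\in L_2$, and an arbitrary $Z$-valued map $\zeta$. Let $E_d$ and $E_d^{\rm pert}$ be the infima of the error over these two classes, in dimension at most $d$. Thus $E_d\le E_d^{\rm pert}$.

**Remark 2.1.** Equation (7) of Ref. 1 has the form (2) whenever $Z^N$ is finite dimensional and invariant under $S^N(t)$. This covers the averaging scheme. Galerkin schemes, which also project the nonlinear term, have the form (2) as well.

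We next reduce approximation to a problem of storing the past. Let $z^0(t)\in Z$ be the state of the function equal to $\phi$ on $[-r,0)$ and to $\eta$ afterwards. Put $Y=R^n\times X$ and $\Pi_t(\xi,x)=(\xi,x_t)$, extending $x$ by zero to negative times. Then $\Pi_t:Y\to Z$ is a contraction.

Let $\tilde f(t,z)$ be the matrix with columns $f_0,\dots,f_m$, with the undelayed and distributed terms of $L$ added to its first column. Set

$$F_t(v)=\tilde f\big(t,z^0(t)+\Pi_t(Jv(t),Jv)\big),\qquad \hat u=(1,u).$$

Then $F_t(v)=F_t(\chi_tv)$, and (1) reads

$$\dot x(t)=\sum_{i\ge1}A_ix(t-r_i)+F_t(\dot x)\hat u(t).$$

A **memory** of dimension $d_0$ is a system

$$\dot\omega=\mathcal M(t,\omega,y)+\Psi(t)\dot y,\qquad \hat v_t=\mathcal V(t,\omega(t))\in X,$$

with fixed $\omega(0)\in R^{d_0}$ and $\Psi\in L_2$. The maps $\mathcal M,\mathcal V$ are measurable in $t$. Uniformly in $t$, they are Lipschitz in the other variables and bounded at the origin.

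Divide $[0,T]$ into $N$ cells of length $h=T/N<r_1$. Let $\bar y$ equal $\phi$ at negative times and equal the average of $y$ on each cell. We couple the memory to

$$\dot y(t)=\sum_{i\ge1}A_i\bar y(t-r_i)+F_t(\hat v_t)\hat u(t),\qquad y(0)=\eta.\tag{3}$$

Only completed cells occur on the right. Hence adjoining the $N$ running cell integrals of $y$ makes this an ODE system of dimension $d_0+n(N+1)$.

**Lemma 2.1.** There are constants $\rho,C$ with the following property. Suppose that, whenever $|v|\le\rho$ and $y=\eta+Jv$, the memory satisfies

$$|\hat v_t|\le|\chi_tv|+1,\qquad \int_0^T|F_t(v)-F_t(\hat v_t)|^2dt\le\varepsilon^2.\tag{4}$$

Then (3) is an ODE approximation with error at most $C(\varepsilon+N^{-3/2})$.

*Proof:* As long as $|\chi_t\dot y|\le\rho$, causality, (4) and (H2) give

$$|\dot y(t)|\le a_0(t)+C(1+|u(t)|)(1+|\chi_t\dot y|),$$

where $a_0\in L_2$ accounts for $\phi$. Squaring and applying Gronwall's inequality gives $|\chi_t\dot y|\le\rho_0$, with $\rho_0$ independent of $\rho$, $N$ and the memory. The same estimate holds for $x$. Take $\rho=\rho_0+1$. The coupled system is of Carathéodory type with integrable local Lipschitz bounds, so its solution is global, unique and continuous in $u$.

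Now insert $y$ into the integrated form of (1). The integral of $y-\bar y$ vanishes on each complete cell and is $O(h^{3/2})$ on part of a cell. The remaining residual is $O(\varepsilon)$ by (4) and the Schwarz inequality. Therefore

$$|x(t)-y(t)|\le C(\varepsilon+h^{3/2})+C\int_0^t(1+|u(\tau)|)\sup_{[0,\tau]}|x-y|\,d\tau.$$

Gronwall's inequality completes the proof. ∎

We shall use the following consequence of the Schwarz inequality. Suppose $e$ is supported in an interval $I$ and has integral zero on each piece of a partition of $I$ of mesh at most $h$. Then

$$\operatorname{supp}Je\subset I,\qquad |Je|\le h|e|.\tag{5}$$

The operator $J$ has dense range and singular values $O(1/j)$. In a suitable orthonormal basis of $Y$, all points $(Jv(t),Jv)$ with $|v|\le\rho$ therefore lie in a fixed ellipsoid

$$\mathcal E=\Big\{p:\sum_{j\ge1}j^2p_j^2\le R^2\Big\}.$$

The points $z^0(t)+\Pi_tp$, with $t\in[0,T]$ and $p\in\mathcal E$, form a compact set, on which the smoothness bounds for $f$ apply.

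We write the estimates for a single scalar entry of $F_t$. For the whole matrix, one takes the union over entries of the families in (8), and the sum of the seminorms in (12).

Let $g_t(p)\in X$ be the gradient of $p\mapsto\tilde f(t,z^0(t)+\Pi_tp)$ with respect to the $X$-component. If $|v|,|v'|\le\rho$ and $\int_0^t(v-v')=0$, the mean value theorem gives

$$|F_t(v)-F_t(v')|\le\sup_{p\in\mathcal E}|\langle g_t(p),J(v-v')\rangle|.\tag{6}$$

At a fixed point, $g_t$ and its directional derivatives are measurable in $t$, since their coordinates are iterated limits of difference quotients that are continuous in $t$.

**Lemma 2.2.** For each integer $M\ge1$ there is a set $\mathcal P_M\subset\mathcal E$ of at most $e^{3M}$ points such that every $p\in\mathcal E$ has some $p'\in\mathcal P_M$ with

$$\sum_j\max(j,M)^2(p_j-p'_j)^2\le4R^2.\tag{7}$$

In particular, $|p-p'|\le2R/M$.

*Proof:* Take a maximal $R/M$-separated subset of the section of $\mathcal E$ by the first $M$ coordinates. The open balls of radius $R/(2M)$ about its points are disjoint and lie in $3/2$ times that section. Comparing volumes bounds their number by $3^MM^M/M!\le e^{3M}$. Choose $p'$ nearest to the projection of $p$. The indices $j\le M$ and $j>M$ each contribute at most $R^2$ to (7). ∎

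## 3. Approximation by Perturbation Schemes

We say that condition $\mathrm D(B,\varepsilon)$ holds if there is a countable family of measurable functions $t\mapsto g_t^\iota\in X$ such that, for all $t$ and all $x\in X$,

$$\sum_\iota|g_t^\iota|^2\le B^2,\qquad
\sup_{p\in\mathcal E}|\langle g_t(p),x\rangle|\le\Big(\sum_\iota\langle g_t^\iota,x\rangle^2\Big)^{1/2}+\varepsilon|x|.\tag{8}$$

The first lemma uses an energy decrement of the kind found in Ref. 12, arranged so as to respect causality.

**Lemma 3.1.** If $\mathrm D(B,\varepsilon)$ holds and $N>T/r_1$, there is a perturbation scheme of dimension at most $CN$ and error at most

$$C\big(\varepsilon N^{-1}+(B+1)N^{-3/2}\big),$$

with $C$ independent of $B$ and $\varepsilon$.

*Proof:* Let $V\subset X$ be finite dimensional and contain the step functions on the $N$ cells. Let $P_t$ be the orthogonal projection onto $\chi_tV$, and put $Q_t=\chi_t-P_t$. This is also an orthogonal projection, and $|JQ_t|\le h$ by (5). Hence

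$$\mathcal I(V):=\int_0^T\sum_\iota|Q_tJ^*g_t^\iota|^2dt\le Th^2B^2.$$

Suppose that some unit vector $v$ satisfies

$$\int_0^T\sum_\iota\langle g_t^\iota,JQ_tv\rangle^2dt>Th^2B^2/N.\tag{9}$$

Adjoining $v$ to $V$ subtracts from $Q_t$ the projection onto the span of $Q_tv$. Since $|Q_tv|\le1$, it decreases $\mathcal I$ by at least the left side of (9).

Start with the step functions. After fewer than $N$ such additions, no unit vector satisfies (9). Then $\dim V\le(n+1)N$, and (6) and (8) give, for $|v|\le\rho$,

$$\Big(\int_0^T|F_t(v)-F_t(P_tv)|^2dt\Big)^{1/2}\le\rho\sqrt T\,h\,(BN^{-1/2}+\varepsilon).$$

Choose a basis $\{\psi_j\}$ of $V$, and let $\mathsf G(t)$ be the Gram matrix of $\{\chi_t\psi_j\}$. For $\delta>0$ define the memory

$$\dot\omega_j=\psi_j\cdot\dot y,\quad\omega_j(0)=0,\qquad
\hat v_t=\sum_j\big((\mathsf G(t)+\delta I)^{-1}\omega(t)\big)_j\,\chi_t\psi_j.$$

Write $\hat v_t=P_t^\delta v$. Then $|P_t^\delta v|\le|\chi_tv|$, and $P_t^\delta\to P_t$ in norm for each $t$ as $\delta\to0$. This also shows that $P_t$ is measurable. By dominated convergence we may fix $\delta$ so that $\int_0^T|P_t^\delta-P_t|^2dt\le N^{-3}$. Since $F_t$ is Lipschitz on bounded sets, Lemma 2.1 gives the stated error. The reconstructed history is affine in $\omega$, so the coupled system has the form (2). ∎

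For a polynomial $P(\xi)=\sum_lP_l[\xi,\dots,\xi]$ from $Y$ to $X$, with bounded $l$-linear coefficients, put

$$\|P\|_M=\sum_l|P_l|(16R/M)^l.$$

**Lemma 3.2.** There are vectors $g^\alpha$, fixed scalar multiples of the monomial coefficients of $P$, such that

$$\sum_\alpha|g^\alpha|^2\le4e^M\|P\|_M^2,\qquad
\langle P(\xi),x\rangle^2\le\sum_\alpha\langle g^\alpha,x\rangle^2$$

for all $x\in X$ and every $\xi=p-p'$ satisfying (7).

*Proof:* By continuity it suffices to consider finitely supported $\xi$. Write $P(\xi)=\sum_\alpha c_\alpha\xi^\alpha$ and $\xi_j=a_jv_j$, where $a_j=2R/\max(j,M)$ and $\sum v_j^2\le1$. For $|\alpha|=l$, let $\mu_\alpha=(\alpha^\alpha/l^l)^{1/2}$, with $0^0=1$.

The complexification of $P$ is bounded by $\|P\|_M$ on the ball of radius $8R/M$. Cauchy's inequality on the polydisc with radii $(8R/M)(\alpha_j/l)^{1/2}$ gives

$$|c_\alpha|\,\mu_\alpha(8R/M)^l\le\|P\|_M.$$

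Set $g^\alpha=2^{l+1}\mu_\alpha a^\alpha c_\alpha$. Then $|g^\alpha|\le2\|P\|_M\,\theta^\alpha$, where $\theta_j=M/(2\max(j,M))$. Since $\theta_j\le1/2$ and $\sum\theta_j^2\le M/2$,

$$\sum_\alpha\theta^{2\alpha}=\prod_j(1-\theta_j^2)^{-1}\le e^M.$$

This proves the first assertion.

Next, $\mu_\alpha^{-2}\le e^ll!/\alpha!$, so the multinomial theorem gives

$$\sum_\alpha\frac{v^{2\alpha}}{4^{|\alpha|+1}\mu_\alpha^2}\le\frac14\sum_{l\ge0}(e/4)^l<1.$$

The second assertion follows from the Schwarz inequality. ∎

**Theorem 3.1.** Assume (H1) and (H2). For all sufficiently large $d$,

$$E_d^{\rm pert}\le
\begin{cases}
Cd^{-1}(\log d)^{1-s},&f\in C^s,\ s>1,\\
Cd^{-1}\exp\big(-c(\log d)^{1/(\sigma-1)}\big),&f\in G^\sigma,\ \sigma\ge2,\\
Cd^{-3/2},&f\in G^\sigma,\ 1\le\sigma<2.
\end{cases}$$

*Proof:* Take $N$ of order $d$, small enough for the scheme of Lemma 3.1 to have dimension at most $d$.

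Suppose $f\in C^s$. At each $p'\in\mathcal P_M$, the Taylor polynomial of $g_t$ of degree $\lceil s\rceil-2$ has $\|\cdot\|_M\le C$. Its error at points of $\mathcal E$ satisfying (7) is $O(M^{1-s})$. Apply Lemma 3.2 to each of these polynomials and take the union of the resulting families. This gives $\mathrm D(Ce^{2M},CM^{1-s})$. With $M=\lfloor(\log N)/8\rfloor$, Lemma 3.1 gives the error

$$C\big(N^{-1}(\log N)^{1-s}+N^{-5/4}\big).$$

Suppose next that $f\in G^\sigma$. Since $G^1\subset G^{3/2}$, we may assume $\sigma>1$. Put $\gamma=1/(\sigma-1)$. On $\mathcal E$ we have $|D^lg_t|/l!\le C(bl^{\sigma-1})^l$ for some $b>0$. Thus, with $k_M=\lfloor(M/(40Rb))^\gamma\rfloor$,

$$\sup_{\mathcal E}\frac{|D^lg_t|}{l!}\Big(\frac{20R}{M}\Big)^l\le C2^{-l},\qquad0\le l\le k_M.\tag{10}$$

Let $\mathcal T_{M,p'}$ be the Taylor polynomial of $g_t$ at $p'$ of degree less than $k_M$. By (10), its norm $\|\cdot\|_M$ is bounded and its error under (7) is $O(2^{-k_M})$. Hence $\mathrm D(Ce^{2M},C2^{-k_M})$ holds. For $\sigma\ge2$ we have $\gamma\le1$, and the same choice of $M$ proves the second estimate.

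For $\sigma<2$ we use all scales. Given $p\in\mathcal E$, choose $p_M\in\mathcal P_M$ as in Lemma 2.2. Then

$$g_t(p)=\mathcal T_{1,p_1}(p)+\sum_{M=1,2,4,\dots}\big(\mathcal T_{2M,p_{2M}}-\mathcal T_{M,p_M}\big)(p).\tag{11}$$

Expand the difference indexed by $M$ about $p_{2M}$. Note that $|p_M-p_{2M}|\le3R/M$, and write $k=k_M$. By Taylor's theorem, the coefficient of order $l<k$ has norm at most

$$\sup_{\mathcal E}|D^kg_t|\,\frac{(3R/M)^{k-l}}{l!\,(k-l)!}.$$

These orders contribute at most $\sup_{\mathcal E}|D^kg_t|(11R/M)^k/k!\le C2^{-k}$ to $\|\cdot\|_{2M}$. The orders $k\le l<k_{2M}$ also contribute $O(2^{-k})$, by (10) for $2M$.

At most $e^{9M}$ pairs $(p_M,p_{2M})$ occur. Apply Lemma 3.2 to each corresponding difference, and to the possible first terms of (11). The Schwarz inequality in (11), with weights $1/M$, gives $\mathrm D(B,0)$ with

$$B^2\le C+C\sum_{M=1,2,4,\dots}Me^{11M}4^{-k_M}.$$

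The sum converges because $\gamma>1$. Lemma 3.1 gives the third estimate. ∎

## 4. Approximation by General ODE Systems

We now let the memory compress its contents nonlinearly. Let $\Xi$ denote a standard Gaussian vector. We use the following estimate of Pajor and Tomczak-Jaegermann (Ref. 13).

*There is an absolute constant $c_0$ such that, for every compact convex symmetric set $\mathcal Q$ in a finite dimensional Euclidean space and every integer $k\ge1$, some linear map $S$ into $R^k$ satisfies*

$$|x|\le c_0k^{-1/2}\,\mathbb E\max_{z\in\mathcal Q}\langle z,\Xi\rangle\qquad\text{for all }x\in\mathcal Q\cap\ker S.$$

**Lemma 4.1.** Let $q$ be a seminorm on a finite dimensional Euclidean space, and let $\bar q=\mathbb Eq(\Xi)$. For each $k\ge1$ there is a map $\kappa$ of the space into itself, factoring through $R^{k+1}$ by continuous maps, such that

$$|\kappa(v)|\le|v|,\qquad q(v-\kappa(v))\le C\bar q\,k^{-1/2}|v|.$$

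The constant $C$ is absolute.

*Proof:* We may assume $\bar q>0$. We first record how to decode. Suppose that $a$ is continuous on a compact convex set $K$, and that its fibers have diameter less than $\varepsilon$ in some seminorm. By compactness, there is $\delta>0$ such that $|a(v)-a(v')|<\delta$ forces $v$ and $v'$ to be within $\varepsilon$ in that seminorm. Choose a finite $\delta/2$-net $\{a(v_i)\}_{i\ge1}$ of $a(K)$ and any $v_0\in K$. Put

$$\theta_i(z)=(\delta-|z-a(v_i)|)_+,\qquad\theta_0(z)=\operatorname{dist}(z,a(K)),\qquad b=\frac{\sum\theta_iv_i}{\sum\theta_i}.$$

Then $b$ is continuous, takes values in $K$, and $b(a(v))$ is within $\varepsilon$ of $v$.

We now construct continuous maps $a_l$ from the unit ball into $R^{2^l-1}$. Let $\Delta_l$ be the supremum of the $q$-diameters of the fibers of $a_l$. Write $q(v)=\max_{z\in\mathcal Q}\langle z,v\rangle$, with $\mathcal Q$ compact, convex and symmetric. Since $\bar q\ge\sqrt{2/\pi}\,|z|$ for $z\in\mathcal Q$, the constant map $a_0$ has $\Delta_0\le3\bar q$.

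Given $a_l$, put $\varepsilon=8c_0\bar q\,2^{-l/2}$, and let $P$ be the nearest point projection onto $\mathcal Q/\varepsilon$. Its variational inequality gives, for $|v|\le1$,

$$q(v-Pv)\le\varepsilon\langle v-Pv,Pv\rangle\le\varepsilon/4.$$

Take $S$ from the quoted estimate, with values in $R^{2^l}$. Its fibers in $\mathcal Q/\varepsilon$ have Euclidean diameter at most $1/4$. The decoding construction therefore provides a continuous $b$ for which

$$v':=3\big(Pv-b(SPv)\big)$$

lies in the unit ball. Define $a_{l+1}(v)=(SPv,a_l(v'))$. Since $v=(v-Pv)+b(SPv)+v'/3$,

$$\Delta_{l+1}\le4c_0\bar q\,2^{-l/2}+\Delta_l/3.$$

As $\sqrt2<3$, it follows that $\Delta_l\le C\bar q\,2^{-l/2}$.

Take the largest $l$ with $2^l-1\le k$. Decode $a_l$, with respect to $q$, by a map $b_l$ into the unit ball. Finally, encode an arbitrary $v$ by $(|v|,|v|a_l(v/|v|))$, and encode $0$ by $0$. Decode $(t,z)$ by $tb_l(z/t)$ for $t>0$ and by $0$ otherwise. Both maps are continuous because $a_l$ and $b_l$ are bounded. Their composition is the required $\kappa$. ∎

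The next lemma is the familiar simulation of a recursion by two alternating registers (compare Ref. 14).

**Lemma 4.2.** Let $\{t_i\}$ be a finite partition of $[0,T]$. Let $\xi_0\in R^{d_0}$ be fixed, and let $\xi_i=\Phi_i(\xi_{i-1},y(t_i))$ with $\Phi_i$ continuous. Let $V_i$ be continuous maps from $R^{d_0}$ into a finite dimensional subspace of $X$. For every $\delta>0$ there is a memory of dimension $2d_0$ such that

$$|\hat v_t-V_i(\xi_i)|\le\delta\qquad(t_i\le t<t_{i+1})$$

whenever $y=\eta+Jv$ and $|v|\le\rho$.

*Proof:* Choose bounded Lipschitz maps $\Phi_i^\lambda,V_i^\lambda$ converging locally uniformly to $\Phi_i,V_i$ as $\lambda\to\infty$. Use two registers, indexed modulo two and both starting at $\xi_0$. On $[t_i,t_{i+1})$ set

$$\dot\omega^i=0,\qquad
\dot\omega^{i+1}=\lambda\big(\Phi_{i+1}^\lambda(\omega^i,y(t))-\omega^{i+1}\big),\qquad
\hat v_t=V_i^\lambda(\omega^i).$$

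The functions $y$ are uniformly bounded and equicontinuous. Variation of constants and induction on $i$ show that $\omega^i(t_i)\to\xi_i$, uniformly in $v$. It suffices to take $\lambda$ large. ∎

**Theorem 4.1.** Assume (H1), (H2) and $f\in C^s$. For all sufficiently large $d$,

$$E_d\le
\begin{cases}
Cd^{-s},&1<s<3/2,\\
Cd^{-3/2}\log d,&s=3/2,\\
Cd^{-3/2},&s>3/2.
\end{cases}$$

*Proof:* Let $N$ be a large power of two, and put

$$\alpha=\min(s-1,1),\qquad\Omega=\sum_{M=1,2,4,\dots,N}M^{1/2-\alpha}.$$

It suffices to obtain the error $C\Omega N^{-3/2}$ in dimension $O(N)$.

Define a seminorm on $X$ by

$$q(x)^2=\int_0^T\max_{p\in\mathcal P_N}\langle g_t(p),x\rangle^2dt.\tag{12}$$

For any linear map $S$ from a finite dimensional Euclidean space into $X$,

$$\mathbb Eq(S\Xi)\le C\Omega|S|.\tag{13}$$

This is the standard chaining estimate. Join each point of $\mathcal P_{2M}$ to a point of $\mathcal P_M$ within distance $2R/M$. Since $g_t$ is $\alpha$-Hölder on $\mathcal E$, the corresponding increments of $\langle g_t(p),S\Xi\rangle$ are centered Gaussian variables with standard deviation at most $CM^{-\alpha}|S|$. There are at most $e^{6M}$ of them, so their largest modulus has root mean square at most $CM^{1/2-\alpha}|S|$. The points of $\mathcal P_1$ contribute $O(|S|)$. Summing over $M$ and integrating in $t$ gives (13).

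We organize the memory by the merge-and-reduce method, which goes back to Ref. 15. Bisect $[0,T]$ repeatedly until there are $N^3$ intervals, called leaves. For a nonleaf interval $I$ of length $T2^{-l}$, set

$$d_l=\lceil N2^{-l/4}\rceil,\qquad h_l=T2^{-l}/d_l.$$

Then $\sum_ld_l\le CN$.

Let $X_I$ consist of the functions supported in $I$ and constant on leaves. Let $X_I^0$ be the subspace with integral zero on each of $d_l$ equal subintervals of $I$. Its codimension is at most $nd_l$, and $J$ has norm at most $h_l$ on it.

Define $\kappa_I$ on $X_I$ by retaining the component orthogonal to $X_I^0$ and applying Lemma 4.1, with seminorm $q\circ J$ and $k=d_l$, to the other component. This map factors continuously through a code of at most $(n+1)d_l+1$ real numbers. By (13), the error $e=v-\kappa_I(v)\in X_I^0$ satisfies

$$|\kappa_I(v)|\le|v|,\qquad|Je|\le2h_l|v|,\qquad q(Je)\le C\Omega h_ld_l^{-1/2}|v|.\tag{14}$$

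Now let $|v|\le\rho$. For a leaf $I$, let $v_I$ equal the average of $v$ on $I$ and vanish elsewhere. If $I$ has halves $I',I''$, put

$$v_I=\kappa_I(v_{I'}+v_{I''}),\qquad e_I=v_{I'}+v_{I''}-v_I.$$

Inductively, $|v_I|\le|v_{I'}+v_{I''}|\le|v|_{L_2(I)}$. At each level the functions $Je_I$ are supported in nonoverlapping intervals. Hence, for any family of nonleaf intervals,

$$\Big|\sum_IJe_I\Big|\le2\rho\sum_lh_l\le CN^{-1}.\tag{15}$$

Also, (14) and the Schwarz inequality at each level give

$$\sum_Iq(Je_I)\le C\Omega\sum_l2^{l/2}h_ld_l^{-1/2}
\le C\Omega N^{-3/2}\sum_l2^{-l/8}.\tag{16}$$

Let $t_i=iT/N^3$, and let $v^i$ be the sum of the $v_I$ over the maximal dyadic intervals contained in $[0,t_i]$. There is at most one such interval at each level, and $|v^i|\le|\chi_{t_i}v|$. Let $\bar v^i$ be the sum of the $v_I$ over the leaves in $[0,t_i]$. Then $\bar v^i-v^i$ is the sum of the $e_I$ with $I\subset[0,t_i]$.

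For $t_i\le t<t_{i+1}$, we have $\sup_{[0,t]}|J(v-\bar v^i)|\le CN^{-3/2}$. Apply (6) to $\bar v^i$ and $v^i$, and replace $\mathcal E$ by $\mathcal P_N$ using Hölder continuity and (15). This gives

$$|F_t(v)-F_t(v^i)|\le CN^{-3/2}+CN^{-1-\alpha}+\sum_I\max_{p\in\mathcal P_N}|\langle g_t(p),Je_I\rangle|,$$

where the sum may be taken over all nonleaf intervals. By (16) and $\Omega\ge\max(1,N^{1/2-\alpha})$, the right side has $L_2(0,T)$ norm at most $C\Omega N^{-3/2}$.

Finally, let $\xi_i$ contain $y(t_i)$ and the codes of the summands of $v^i$, with one slot for each level. A leaf is coded by its average. This requires $O(N)$ real numbers. The next leaf average is determined by $y(t_{i+1})-y(t_i)$, and each merge consists of continuous decoding, addition and encoding. Lemma 4.2 therefore applies, with $\delta=N^{-3/2}$. The resulting memory satisfies (4) with $\varepsilon=C\Omega N^{-3/2}$, and Lemma 2.1 completes the proof. ∎

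## 5. Examples and Lower Bounds

All our examples have the form

$$\dot x(t)=u_1(t)+\Gamma(Wx_t)\,u_2(t),\qquad0\le t\le5,\tag{17}$$

with scalar $x$, $r=4$, $L=0$, zero initial data, and $\mathcal U$ of radius $3$.

Identify $H=L_2(0,1)$ with the space of $1$-periodic functions. Put $\tau_t\xi=\xi(t+\cdot)$ and $\psi_j(\theta)=\sqrt2\sin2\pi j\theta$. The map $W:L_2(-4,0)\to H\times H$ reads two windows of the history:

$$(W\varphi)(\theta)=\big(\varphi(\theta-4),\varphi(\theta-2)\big),\qquad0<\theta<1.$$

In each example $\Gamma:H\times H\to R$ is globally Lipschitz and odd in its first argument. Thus (17) satisfies Assumption 3.1 of Ref. 1.

Call $\xi$ a *signal* if it is absolutely continuous and $1$-periodic, with $\xi(0)=0$ and $|\xi'|_H\le1$. An approximation *confuses* $\xi$ if the controls $(\xi',0)$ and $(-\xi',0)$ on $[0,2]$ give the same $w(2)$.

Suppose that a sphere about the origin in a $(d+1)$-dimensional space consists of signals. By the Borsuk–Ulam theorem, every ODE approximation of dimension at most $d$ confuses one of them. This use of the theorem follows Ref. 16.

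**Lemma 5.1.** If an ODE approximation of (17) confuses $\xi$, then for every signal $p$ its error is at least

$$\Big(\int_0^1\Gamma(\tau_t\xi,\tau_tp)^2dt\Big)^{1/2}.\tag{18}$$

*Proof:* Use the controls $(\pm\xi',0)$ on $[0,2]$, $(p',0)$ on $[2,4]$, and $(0,u_2)$ on $[4,5]$, where $|u_2|_{L_2}\le1$. Both controls belong to $\mathcal U$, and the approximation gives them the same output at time $5$.

The true solutions satisfy $x^\pm(4)=0$ and $Wx_t^\pm=(\pm\tau_t\xi,\tau_tp)$ for $4\le t\le5$. Hence

$$x^\pm(5)=\pm\int_4^5\Gamma(\tau_t\xi,\tau_tp)u_2(t)\,dt.$$

One of these values differs from the common output by at least $|x^+(5)|$. Maximize over $u_2$. ∎

**Example 5.1.** Let $(b_j)\in\ell_2$ be nonnegative and nonincreasing, and put $\Gamma(z_1,z_2)=\sum_jb_j\langle z_1,\psi_j\rangle$. Then (17) is bilinear. Every approximation of dimension at most $d$ confuses some signal

$$\xi=\frac1{2\pi(d+1)}\sum_{j=1}^{d+1}a_j\psi_j,\qquad|a|=1.$$

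Since $\langle\tau_t\psi_i,\psi_j\rangle=\delta_{ij}\cos2\pi jt$, Lemma 5.1 gives

$$E_d\ge\frac{b_{d+1}}{9(d+1)}.\tag{19}$$

**Example 5.2.** In this example the second signal is an address. It selects the feature of the first signal that will be read, after the approximation has already compressed that signal.

Let $k$ range over the sufficiently large powers of two, and put $K_k=\lfloor e^{k/100}\rfloor$. There are $K_k$ words in $\{-1,1\}^k$ such that any two of their $kK_k$ cyclic shifts have inner product at most $k/2$.

To see this, choose all signs independently and uniformly. We use McDiarmid's inequality (Ref. 17): a function of independent variables, which changes by at most $c_i$ when the $i$th variable changes, exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$. Each inner product in question has mean zero and $\sum c_i^2\le16k$. The probability of any failure is therefore at most $k^2K_k^2e^{-k/32}<1$.

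Let $p_{kj}$ be the periodic function whose restriction to $[l/k,(l+1)/k]$, $0\le l<k$, is

$$\frac{\sqrt2}{\pi k}\,|\sin\pi kt|$$

multiplied by the $l$th sign of the $j$th word. It is a signal with $|p_{kj}|=1/(\pi k)$ and $|p'_{kj}|=1$. Set

$$c_{kji}=(0,\tau_{i/k}p_{kj})\quad(0\le i<k),\qquad\varrho_k=\frac1{4\pi k}.$$

Centers with the same $k$ are at least $4\varrho_k$ apart. For $k<k'$, their norms differ by at least $2\varrho_k$. Thus the open balls of radius $\varrho_k$ about the $c_{kji}$ are pairwise disjoint. Let $U$ be their union.

Choose unit vectors $e_{kj}\in H$, $1\le j\le K_k$, as follows. For $j\le K_k/2$, take $e_{kj}=\psi_j$. Let the remaining vectors include a $1/4$-net of the unit sphere of $\operatorname{span}\{\psi_j:j\le k/300\}$. This is possible because such a net needs at most $9^{k/300}\le K_k/2$ points.

Let $\vartheta$ be one of the increasing functions

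$$\vartheta(\beta)=\beta^s\quad(s>1),\qquad
\vartheta(\beta)=\exp(-\lambda\beta^{-\gamma})\quad\Big(\lambda>0,\ \gamma=\frac1{\sigma-1},\ \sigma\ge2\Big).\tag{20}$$

Put $\Gamma=0$ outside $U$. On the ball about $c_{kji}$, put

$$\Gamma(z)=\vartheta\Big(\varrho_k-\frac{|z-c_{kji}|^2}{\varrho_k}\Big)\,
\frac{\langle z_1,\tau_{i/k}e_{kj}\rangle}{\varrho_k}.\tag{21}$$

This function is odd in $z_1$.

**Lemma 5.2.** The function $\Gamma$ is of class $C^s$ for the first choice in (20), and of class $G^\sigma$ for the second. In both cases the defining bounds hold on all of $H\times H$.

*Proof:* For $z\in U$, let $\beta$ be the argument of $\vartheta$ in (21), and let $\Delta(z)=\operatorname{dist}(z,U^c)$. Then $\Delta(z)\le\beta\le2\Delta(z)$.

Extend the formula holomorphically, using the complex bilinear extension of the inner product. Under complex increments of norm at most $\beta/6$, the argument of $\vartheta$ changes by less than $\beta/2$, and the last factor has modulus at most $2$. On the disc of radius $\beta/2$ about $\beta$, the modulus of $\vartheta$ is at most

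$$\vartheta^*(\beta)=(2\beta)^s\qquad\text{or}\qquad\vartheta^*(\beta)=\exp(-\lambda\beta^{-\gamma}/2),$$

respectively. Cauchy's inequality in $l$ directions gives

$$|D^l\Gamma(z)|\le2(6l/\beta)^l\,\vartheta^*(\beta).$$

In the second case, every derivative is $o(\Delta)$ as $\Delta\to0$, uniformly over the balls. So $\Gamma$ is smooth and all its derivatives vanish off $U$. Maximizing over $\beta$ gives $|D^l\Gamma|\le C^{l+1}l^{l(1+1/\gamma)}$, which is the Gevrey bound of index $\sigma$.

In the first case, $|D^l\Gamma|\le C\Delta^{s-l}$ on $U$ for $l\le\lceil s\rceil$. Thus the derivatives through order $l_0=\lceil s\rceil-1$ exist everywhere, are bounded and continuous, and vanish off $U$. To check the Hölder condition, suppose $\Delta(z)\ge\Delta(z')$. If $|z-z'|\ge\Delta(z)/2$, use the bound of order $l_0$ at both points. Otherwise, integrate the bound of order $l_0+1$ along the segment joining them. Either way, $|D^{l_0}\Gamma(z)-D^{l_0}\Gamma(z')|\le C|z-z'|^{s-l_0}$. ∎

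**Theorem 5.1.** There are systems (17), satisfying Assumption 3.1 of Ref. 1, with the following properties.

(i) For each $s>1$, there is one of class $C^s$ such that, for all large $d$,

$$E_d^{\rm pert}\ge c\,d^{-1}(\log d)^{1-s},\qquad E_d\ge c\,d^{-s}.$$

(ii) For each $\sigma\ge2$ and $\varepsilon>0$, there is one of class $G^\sigma$ such that, for all large $d$,

$$E_d^{\rm pert}\ge d^{-1}\exp\big(-\varepsilon(\log d)^{1/(\sigma-1)}\big).$$

(iii) For each positive sequence $\varepsilon_d\to0$, there is a bilinear one such that $E_d\ge\varepsilon_dd^{-3/2}$ for infinitely many $d$.

*Proof:* Consider Example 5.2, and suppose that an approximation confuses a signal $\xi$ with $|\xi|\le\varrho_k/4$. Take $p=p_{kj}$. For $t=i/k+\theta$ and $0\le\theta\le\varrho_k/4$, we have $|\tau_tp-\tau_{i/k}p|\le\theta$. Hence $(\tau_t\xi,\tau_tp)$ lies in the ball about $c_{kji}$, and the argument of $\vartheta$ is at least $\varrho_k/2$.

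These $k$ time intervals have total length $1/(16\pi)$. By (18) and (21), the error is at least

$$c\,k\,\vartheta\Big(\frac1{8\pi k}\Big)
\Big(\frac4{\varrho_k}\int_0^{\varrho_k/4}\langle\tau_\theta\xi,e_{kj}\rangle^2d\theta\Big)^{1/2}\tag{22}$$

for every $j\le K_k$.

First take a perturbation scheme of dimension at most $d$, and consider the signals

$$\xi=\frac1{8\pi d}\sum_{j=2d+1}^{4d}a_j\psi_j,\qquad|a|\le1.$$

While $u_2=0$, equation (2) is $\dot w=A(t)w+a(t)+B(t)u_1$, whatever $\zeta$ may be. So $w(2)$ is affine in the coefficient vector, and its linear part has a kernel of dimension at least $d$ in $R^{2d}$. The orthogonal projection onto this kernel has trace at least $d$, so one of its diagonal entries is at least $1/2$. Normalizing the corresponding column gives a unit vector in the kernel with some coordinate $a_j\ge2^{-1/2}$. The associated signal is confused.

Let $k$ be the least admissible integer with $K_k\ge8d$. For large $d$, we have $k\le300\log d$ and $|\xi|\le\varrho_k/4$. Moreover $e_{kj}=\psi_j$, and

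$$\langle\tau_\theta\xi,e_{kj}\rangle=\frac{a_j\cos2\pi j\theta}{8\pi d}.$$

Since $j\varrho_k\to\infty$, the root mean square of the cosine on $[0,\varrho_k/4]$ is at least $1/2$ for large $d$. Thus (22) gives

$$E_d^{\rm pert}\ge\frac{c\,k}{d}\,\vartheta\Big(\frac1{8\pi k}\Big).$$

This proves the first inequality of (i). It also proves (ii), on choosing $\lambda$ with $\lambda(2400\pi)^\gamma\le\varepsilon$.

For an arbitrary ODE approximation, take the least admissible $k\ge300(d+1)$. Consider $\xi=(\varrho_k/4)\psi$, where $\psi$ runs over the unit sphere of $\operatorname{span}\{\psi_1,\dots,\psi_{d+1}\}$. These are signals with $|\xi'|\le1/2400$, and one of them is confused. Choose $e_{kj}$ within $1/4$ of the corresponding $\psi$. For $0\le\theta\le\varrho_k/4$ we have $|\tau_\theta\psi-\psi|\le|\xi'|$, so $\langle\tau_\theta\psi,e_{kj}\rangle\ge1/2$. With $\vartheta(\beta)=\beta^s$, the bound (22) is at least $ck^{-s}$. Since $k=O(d)$, this completes (i).

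For (iii), choose $d_1<d_2<\cdots$ with $\sum_i\varepsilon_{d_i}^2<\infty$, and put

$$b_j^2=18^2\sum_{i:\ d_i+1\ge j}\varepsilon_{d_i}^2/d_i.$$

The sequence $(b_j)$ is nonincreasing and square summable. Inequality (19) gives the assertion at every $d_i$. ∎

## 6. Concluding Remarks

Take $\sigma=3$ and $\varepsilon=1$ in Theorem 5.1(ii). Together with Theorem 4.1, this gives a single scalar autonomous $C^\infty$ system for which

$$E_d\le Cd^{-3/2},\qquad E_d^{\rm pert}\ge d^{-1}e^{-\sqrt{\log d}}$$

for all large $d$. Every finite dimensional choice of approximating semigroup in the framework of Ref. 1 therefore loses a factor of at least $d^{1/2-o(1)}$ on this system. By Theorem 3.1, Gevrey index $2$ is the exact threshold below which perturbation schemes recover the guaranteed order $3/2$.

The lower bounds also hold for the full state error used in Ref. 1, since that error dominates the error in $x(t)$. The upper bounds concern $x(t)$ alone, which suffices for the quadratic costs in section 4 of Ref. 1. On any subset of $\mathcal U$, the true and approximate costs differ by at most a constant times the trajectory error. A minimizer of the approximate problem is therefore suboptimal by at most the same order. Our lower bounds concern uniform approximation, and they do not exclude faster convergence for one particular optimization problem.

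Two questions remain open. We have not decided whether the logarithm in Theorem 4.1 is necessary at $s=3/2$. Nor have we shown that the upper bounds of Theorem 3.1 can be attained by time-invariant schemes.
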